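# Learning analytic averaged drifts far from a single transient trajectory

Claude

*Autonomous unpublished manuscript*

## Abstract

The slow variables of a multiscale system are often observed once, briefly and under weak noise. The data then trace a curve, whereas the averaged drift is a vector field on $\mathbb R^d$, $d\ge2$, given by integrating a known kernel against the unknown law of the fast process. Saha and Ganguly fit this law with normalizing flows and report accurate predictions outside the range of the data. We study how far such extrapolation can go.

Let the kernel be bounded and analytic in a strip, and let the fast process be autonomous and mixing. Write $e^{-m}$ for the sum of the noise level, the sampling step and the fast time scale. Suppose that the noiseless averaged orbit tends, in general position, to a stable equilibrium with real Diophantine spectrum. We prove that maximum likelihood over latent laws, applied to multiscale data on $[0,T]$ with $1\le T\le e^{m/6}$, recovers the drift on every compact set, visited or not. With high probability the error is at most $\exp(-c\kappa/\log m)$, where
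$$\kappa=\min\{(mT)^{1/(2d-1)},\,m^{1/d}\}.$$
The data need not come near the equilibrium.

For a particle attracted to a solvent by a Gaussian pair potential, the orbit hypothesis holds for almost every quadratic tilt of any solvent density and almost every starting point. In this model, under that hypothesis and with fine sampling and strong scale separation, we prove the local minimax lower bound $\exp(-C\kappa\log^2m)$. It holds for all these windows at Gaussian solvents, and for $T\ge m^{1-1/d}$ at solvents with a density bounded below on a ball. Near an isotropic Gaussian solvent, no estimator is uniformly consistent.

## 1 Introduction

A colloid in a solvent, a molecular reaction coordinate and a climate mode are all slow variables driven by many fast ones. Stochastic averaging replaces the fast variables by their invariant law and leaves a closed equation for the slow ones [2]. That law is rarely known. Saha and Ganguly [1] proposed to learn it from one slow trajectory, by maximizing the likelihood of the averaged equation over a normalizing flow. Their theory concerns the approximation of maximum likelihood estimators (MLEs) by flows. It leaves open whether those estimators approach the true drift.

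Their experiments sharpen this question. They observe one path on $[0,5]$ at noise level $0.1$, forecast beyond that window, and evaluate a two-dimensional drift on a grid. No ergodic theorem applies in this regime. As the noise decreases, the data collapse onto an arc, while the unknown remains infinite-dimensional.

We show that the arc can nevertheless determine the whole field. Analytic continuation in time carries information from the arc to the equilibrium at which the orbit ends. Near that point the orbit is an exponential curve. If its exponents are rationally independent, it separates all Taylor coefficients of the field.

**Contributions:**

- We prove a stability inequality that bounds an analytic function on any compact set by its values on one arc of an orbit. The orbit must converge in general position to a hyperbolic sink with Diophantine spectrum (Theorem 3.2).
- For analytic kernels and such orbits, we obtain a global error bound for approximate MLEs, including sufficiently expressive flow estimators. The data come from the multiscale system itself, and the window may stay fixed (Theorem 3.3).
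- We construct confidence bands that are valid without the orbit hypothesis and shrink at the same rate when it holds (Theorem 3.4).
- In the tagged-particle model with an attractive Gaussian pair potential, we show that the orbit hypothesis is generic (Proposition 4.1). At Gaussian solvents satisfying it, we determine the logarithm of the local minimax risk up to powers of $\log m$, under fine sampling and strong scale separation. Both exponents, $1/(2d-1)$ and $1/d$, are sharp (Theorem 4.2).

All proofs are in the appendix.

## 2 Multiscale systems: Problem Setup

Let $d\ge2$. The slow process solves
$$dX(t)=b\big(X(t),Y(nt)\big)\,dt+\sigma\,dW(t),\qquad X(0)=x_0\in\mathbb R^d,\tag{1}$$
where $\sigma>0$ and $W$ is a Brownian motion. The measurable kernel $b:\mathbb R^d\times\mathbb R^{d'}\to\mathbb R^d$ is known. The càdlàg process $Y$ is unobserved and independent of $W$. For a probability measure $\rho$ on $\mathbb R^{d'}$, put
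$$\bar b_\rho(x)=\int b(x,y)\,\rho(dy).$$

**Assumption 2.1.** There are constants $r_0,B_0>0$, $B_1\ge1$ and a probability measure $\pi_0$ such that:

(i) each $b(\cdot,y)$ extends holomorphically to $S=\{z\in\mathbb C^d:|\operatorname{Im}z|<r_0\}$ and is bounded there by $B_0$;

(ii) for a function $\beta$ with $\int_0^\infty\beta\le B_1$ and all $t,s\ge0$,
$$\mathbb E\big\|\operatorname{Law}\big(Y(t+s)\mid Y(u),\,u\le t\big)-\pi_0\big\|_{\rm TV}\le\beta(s).$$

Total variation is normalized to be at most one. We allow $n=\infty$, which denotes the averaged equation $dX=\bar b_{\pi_0}(X)\,dt+\sigma\,dW$. We write $\|g\|_K=\sup_K|g|$.

**Goal:** We estimate $\bar b_{\pi_0}$ in the norm $\|\cdot\|_K$, for an arbitrary compact set $K\subset\mathbb R^d$, from one path with small $\sigma$.

Consistency of the MLE under averaging is known in parametric models, for long ergodic records [3] and for small noise [4]. Nonparametric small-noise theory estimates the drift along the limiting orbit [5]. Minimax theory for Hölder vector fields requires trajectories that cover the region of interest [6]. Here the model is nonparametric, and $K$ may be disjoint from the path.

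## 3 Methodology

**From one arc to the whole space:** Let $\gamma_\rho$ solve $\dot\gamma_\rho=\bar b_\rho(\gamma_\rho)$ with $\gamma_\rho(0)=x_0$, and write $\gamma=\gamma_{\pi_0}$. A vector $\lambda\in\mathbb C^d$ is *Diophantine* if, for some $c_0,\tau>0$,
$$\Big|\sum_i\alpha_i\lambda_i\Big|\ge c_0|\alpha|^{-\tau}\qquad\text{for all }\alpha\in\mathbb Z^d\setminus\{0\}.$$
Almost every real vector is Diophantine.

**Assumption 3.1.**

(i) $\gamma(t)\to x_*$ as $t\to\infty$, and $D\bar b_{\pi_0}(x_*)$ has eigenvalues $-\lambda_1,\dots,-\lambda_d$ with $\operatorname{Re}\lambda_i>0$.

(ii) The vector $\lambda$ is Diophantine.

(iii) No coordinate of $\Psi(\gamma(t))$ vanishes for large $t$.

Here $\Psi$ is the local holomorphic change of variables that turns the flow near $x_*$ into $\dot u_i=-\lambda_iu_i$. It exists under (i) and (ii) by Poincaré's theorem [13], and we recall its construction in Appendix A.1. Condition (iii) excludes a null set of starting points.

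Let $\mathcal N_r$ be the set of probability measures $\rho$ with $\|\bar b_\rho-\bar b_{\pi_0}\|_S\le r$ for which the two fields have the same value and Jacobian at $x_*$. Put
$$p=\Big(1-\frac2\pi\max_i|\arg\lambda_i|\Big)^{-1},\qquad
\kappa_p(m,T)=\min\Big\{(mT^p)^{\frac1{d+p(d-1)}},\ m^{\frac1d}\Big\}.$$
The two terms agree at $T=m^{1-1/d}$. For a real spectrum, and so for every gradient field, $p=1$. We write $\kappa=\kappa_1(m,T)$.

**Theorem 3.2 (Stability from one arc).** *Let Assumptions 2.1(i) and 3.1 hold, and let $K\subset\mathbb R^d$ be compact. There are $r,c,m_0>0$ with the following property. For all $\rho\in\mathcal N_r$, $m\ge m_0$ and $T\ge1$, and every holomorphic $g:S\to\mathbb C$ with $|g|\le1$,*
$$\sup_{0\le t\le T}|g(\gamma_\rho(t))|\le e^{-m}\quad\Longrightarrow\quad\|g\|_K\le\exp\Big(-\frac{c\,\kappa_p(m,T)}{\log m}\Big).$$
*If Assumption 3.1 holds instead for the reversed field $-\bar b_{\pi_0}$, the same is true with $\kappa_p(m,1)$.*

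Scholl et al. [7] reduced exact identifiability of a vector field to the question of whether its orbit is a uniqueness set. Shumaylov et al. [8] proved analytic identifiability for sufficiently large chaotic attractors, and noted that a planar linear spiral is also a uniqueness set. Their stability analysis draws on mixing. Recovery over a finite dictionary from one experiment is studied in [9].

The closest estimates to Theorem 3.2 are those of Coman and Poletsky [10] and Kadyrov and Lawrence [11]. They bound a polynomial of degree $k$ by $\exp(Ck^d\log k)$ times its maximum on a compact piece of a Diophantine exponential curve. We borrow their use of an annihilating polynomial, a device that goes back to Prony. Their inequality cannot simply be applied to a Taylor polynomial of $g$, because it would multiply a remainder $e^{-ck}$ by $\exp(Ck^d\log k)$. Indeed, the exponent $1/d$ that it suggests is false for fixed windows.

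**A note about the exponent:** The proof reads off the roughly $k^d$ Taylor coefficients of degree at most $k$ at a late time $t\approx k^{d-1}$, when the remainder has decayed enough. This requires about $k^d$ digits of accuracy. Continuation from $[0,T]$ to a time $t>T$ retains about $mT/t$ of the original $m$ digits. Balancing gives $k^{2d-1}\approx mT$. Theorem 4.2 shows that this loss cannot be avoided.

### 3.1 Inference Setup

We observe $x_j=X(j\Delta)$ for $0\le j\le M_0$, where $T=M_0\Delta\ge1$. From now on,
$$\varepsilon=\sigma+\Delta+n^{-1}<1,\qquad m=\log(1/\varepsilon).$$
Up to an additive constant and the factor $2\sigma^2$, the negative Euler log-likelihood used in [1] is
$$\ell(\rho)=\sum_{j<M_0}\Delta\Big|\frac{x_{j+1}-x_j}{\Delta}-\bar b_\rho(x_j)\Big|^2 .$$

### 3.2 Estimation procedure

A measurable estimator $\hat\rho$, taking values in the probability measures, is an *approximate MLE* if
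$$\ell(\hat\rho)\le\inf_\rho\ell(\rho)+\varepsilon^{1/3}.\tag{2}$$
One always exists, because the family $\{\bar b_\rho\}$ is separable under locally uniform convergence. It uses no knowledge of $x_*$ or $\lambda$.

If $b$ is continuous in $y$, then $\ell$ is weakly continuous. Its infimum is therefore approached by compactly supported densities. By [1, Lemma 3.3], neural pushforwards approximate each of these in the Wasserstein metric matching the moment penalty. Hence, for each data set, the penalized flow estimator of [1] satisfies (2) once the penalty is small enough and the network is large enough.

**Theorem 3.3 (Global recovery).** *Let Assumptions 2.1 and 3.1 hold, and let $K$ be compact. For small $\varepsilon$ and $1\le T\le\varepsilon^{-1/6}$, every approximate MLE satisfies*
$$\|\bar b_{\hat\rho}-\bar b_{\pi_0}\|_K\le\exp\Big(-\frac{c\,\kappa_p(m,T)}{\log m}\Big)\tag{3}$$
*with probability at least $1-C\varepsilon^{1/12}$. For small $r$, the same constants work when the true law is any element of $\mathcal N_r$. If Assumption 3.1 holds instead for the reversed field, (3) holds with $\kappa_p(m,1)$.*

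The exponents depend neither on the latent dimension $d'$ nor on $\tau$. For a longer record, one can apply the estimator to an initial segment.

### 3.3 Uncertainty quantification

Define
$$\mathcal E(\rho,\rho')=\sum_{j<M_0}\Delta\,|\bar b_\rho(x_j)-\bar b_{\rho'}(x_j)|^2,\qquad
\mathcal C=\{\rho:\mathcal E(\rho,\hat\rho)\le\varepsilon^{1/12}\}.$$
The sets $\{\bar b_\rho(x):\rho\in\mathcal C\}$, $x\in\mathbb R^d$, form a band for the drift.

**Theorem 3.4 (Coverage, forecasts and width).** *Let Assumption 2.1 hold, let $1\le T\le\varepsilon^{-1/6}$, and let $\hat\rho$ be an approximate MLE. There is an event of probability at least $1-C\varepsilon^{1/12}$, with $C=C(d,r_0,B_0,B_1)$, on which the following hold.*

*(i) $\pi_0\in\mathcal C$.*

*(ii) For each fixed $T_1>0$ and all $\rho\in\mathcal C$, we have $\sup_{0\le t\le T_1}|\gamma_\rho(t)-\gamma(t)|\le C'\varepsilon^{c'}$, where $C',c'>0$ depend also on $T_1$.*

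*(iii) If Assumption 3.1 holds and $\varepsilon$ is small, every $\rho\in\mathcal C$ satisfies (3) in place of $\hat\rho$.*

In Theorems 3.3 and 3.4, any small upper bound for $\sigma+\Delta+n^{-1}$ may serve as $\varepsilon$.

## 4 The tagged-particle model

**Model:** Following [1], let the slow particle interact with $N$ solvent particles $y_1,\dots,y_N\in\mathbb R^d$. We take the attractive pair potential $-\phi$, where $\phi(x)=e^{-|x|^2/2}$. Then
$$b(x,y)=\sum_{i=1}^N\nabla\phi(x-y_i),\qquad\bar b_\rho=N\,\nabla\phi*\mu_\rho,$$
where $\mu_\rho$ is the average of the one-particle marginals of $\rho$. Assumption 2.1(i) holds, and all spectra are real.

**Proposition 4.1 (Genericity).** *Let $\mu$ be any probability density on $\mathbb R^d$. For $v\in\mathbb R^d$ and positive definite $Q$, let $\mu_{v,Q}(y)\propto e^{v\cdot y-y\cdot Qy/2}\mu(y)$. For Lebesgue-almost every $(v,Q)$, if $\mu_{\pi_0}=\mu_{v,Q}$, then Assumption 3.1 holds for almost every $x_0$.*

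A quadratic solvent potential gives $\mu_{\pi_0}=\mathcal N(0,\Sigma)$. In that case
$$\bar b_{\pi_0}(x)=-e^{-x\cdot(I+\Sigma)^{-1}x/2}\,\Lambda x,\qquad\Lambda=N\det(I+\Sigma)^{-1/2}(I+\Sigma)^{-1}.\tag{4}$$
Assumption 3.1 then says that the spectrum of $\Lambda$ is Diophantine and that $x_0$ has no zero coordinate in an eigenbasis of $\Lambda$ (Appendix A.3).

**Minimax risk:** Fix a closed ball $K$ of positive radius and a number $A>0$. Consider the regime
$$1\le T\le\sigma^{-A},\qquad\Delta\le\sigma,\qquad\sigma^{-A-5}\le n\le\infty,\tag{5}$$
in which $m=\log(1/\sigma)+O(1)$. Let
$$\mathcal R=\inf_{\hat b}\ \sup\ \mathbb E\,\|\hat b-\bar b_\rho\|_K.$$
The infimum is over all estimators. The supremum is over $\rho\in\mathcal N_r$ and all fast processes that satisfy Assumption 2.1(ii) with $\rho$ in place of $\pi_0$.

**Theorem 4.2 (Minimax rates).** *In the model above, suppose that $\mu_{\pi_0}$ has a density bounded below by a positive constant on some ball. Fix a small $r>0$. The following hold for all small $\sigma$, uniformly in the regime (5).*

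*(a) Under Assumption 3.1,*
$$\exp(-Cm^{1/d}\log^2m)\le\mathcal R\le\exp(-c\kappa/\log m).$$
*For $T\ge m^{1-1/d}$ we have $\kappa=m^{1/d}$, so the two exponents match up to powers of $\log m$.*

*(b) Under Assumption 3.1, if $\mu_{\pi_0}=\mathcal N(0,\Sigma)$, then for every $T$ in (5),*
$$\exp(-C\kappa\log^2m)\le\mathcal R\le\exp(-c\kappa/\log m).$$

*(c) If Assumption 3.1(i) holds and a nonzero polynomial vanishes on the orbit $\gamma$, then $\mathcal R\ge c$.*

*The lower bounds remain true when the whole continuous path is observed.*

**Consequences:** In case (b), a fixed window gives
$$\mathcal R=\exp\big(-(\log1/\sigma)^{1/(2d-1)+o(1)}\big).$$
Longer observation raises the exponent to $1/d$, which is reached at $T=m^{1-1/d}$. Observing for any polynomial time $\sigma^{-A}$ does not raise it further. The transient is essential, since a path started at $x_*$ falls under (c).

The solvent potential in [1] is isotropic, so its orbits lie on lines. That paper leaves the pair potential unspecified. With ours, (c) applies, yet forecasts of the observed orbit converge polynomially by Theorem 3.4(ii). Accurate forecasts beyond the window therefore do not show that the drift has been learned.

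Under the hypotheses of Theorem 3.3, the one-particle solvent law is also recovered, weakly in probability. Indeed, suppose $\bar b_{\rho_j}\to\bar b_{\pi_0}$ pointwise. Every vague limit $\mu'$ of $\mu_{\rho_j}$ then satisfies $\nabla\phi*(\mu'-\mu_{\pi_0})=0$, and Fourier transformation gives $\mu'=\mu_{\pi_0}$.

## 5 Conclusion

For analytic kernels, one short trajectory determines the averaged drift everywhere, provided its orbit ends in general position at a Diophantine sink. At Gaussian solvents in the tagged-particle model, maximum likelihood extracts this information at the minimax rate, up to powers of $\log m$ in the exponent. That rate is slower than every power of the noise.

Several questions remain. We have not closed the logarithmic gap. For fixed windows at a non-Gaussian solvent, we only place the local exponent between $1/(2d-1)$ and $1/d$. We do not analyze the training of the flow or the variational posterior of [1]. Nor do we treat fast dynamics that depend on the slow variable.

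## References

[1] A. Saha and A. Ganguly. Learning stochastic multiscale models through normalizing flows. arXiv:2605.09718, 2026.

[2] G. A. Pavliotis and A. M. Stuart. *Multiscale Methods: Averaging and Homogenization*. Springer, 2008.

[3] A. Papavasiliou, G. A. Pavliotis and A. M. Stuart. Maximum likelihood drift estimation for multiscale diffusions. *Stochastic Process. Appl.* 119, 2009.

[4] S. Gailus and K. Spiliopoulos. Statistical inference for perturbed multiscale dynamical systems. *Stochastic Process. Appl.* 127, 2017.

[5] Yu. A. Kutoyants. *Identification of Dynamical Systems with Small Noise*. Kluwer, 1994.

[6] C. Schötz and M. Siebel. Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.

[7] P. Scholl, A. Bacho, H. Boche and G. Kutyniok. The uniqueness problem of physical law learning. *ICASSP*, 2023.

[8] Z. Shumaylov, P. Zaika, P. Scholl, G. Kutyniok, L. Horesh and C.-B. Schönlieb. When is a system discoverable from data? Discovery requires chaos. arXiv:2511.08860.

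[9] N. Boullé, D. Halikias, S. E. Otto and A. Townsend. One-shot identification of analytic systems. arXiv:2611.30470.

[10] D. Coman and E. A. Poletsky. Polynomial estimates, exponential curves and Diophantine approximation. arXiv:1009.4408.

[11] S. Kadyrov and M. Lawrence. Bernstein–Walsh inequalities in higher dimensions over exponential curves. arXiv:1412.1668.

[12] T. Erdélyi, K. Khodjasteh and L. Viola. The size of exponential sums on intervals of the real line. arXiv:1006.4323.

[13] Yu. Ilyashenko and S. Yakovenko. *Lectures on Analytic Differential Equations*. AMS, 2008.

[14] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

[15] A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

## A Theoretical details and results

The positive constants $c,C$ may change from line to line. They never depend on $\sigma,\Delta,n,m$ or $T$. We use the following standard propagation of smallness.

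**(P)** *Let $\Omega\subset\mathbb C^j$ be a domain, $E\subset\Omega$ a closed ball of $\mathbb R^j$ with positive radius, and $E'\subset\Omega$ compact. There is $\theta\in(0,1]$ such that $\|g\|_{E'}\le\|g\|_E^\theta$ for every holomorphic $g$ on $\Omega$ with $|g|\le1$.*

For $j=1$ this is the two-constants theorem [14, §4.3]. The general case follows by applying it one variable at a time, and then along a chain of polydiscs.

By Assumption 2.1(i) and Cauchy's existence theorem, every $\gamma_\rho$ extends holomorphically to a fixed strip $|\operatorname{Im}t|<c$. There $|\gamma_\rho(t)-\gamma_\rho(\operatorname{Re}t)|<r_0$, so the extension takes values in $S$. Thus (P) applies to $g\circ\gamma_\rho$, with constants invariant under real time shifts.

### A.1 Stability from one arc

**Proof of Theorem 3.2.** Write $F=\bar b_\rho$, and let $\varphi_t$ be its flow.

*Step 1: uniform linearization.* Choose complex affine coordinates $u$ centered at $x_*$ in which $DF(x_*)=-\Lambda$, where $\Lambda=\operatorname{diag}(\lambda_i)$. Let $a=\min_i\operatorname{Re}\lambda_i$. On a ball whose radius does not depend on $\rho\in\mathcal N_r$, we have $|\varphi_t(u)|\le e^{-at/2}|u|$ for $t\ge0$.

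Fix an integer $q$ with $qa>2\max_i\operatorname{Re}\lambda_i$. Put $\omega_\alpha=\sum_i\alpha_i\lambda_i$ for $\alpha\in\mathbb N_0^d$. Since $\omega_\alpha\ne\lambda_i$ for $|\alpha|\ge2$, we can solve degree by degree for a polynomial map $P(u)=u+O(|u|^2)$ of degree less than $q$ such that
$$E:=DP\,F+\Lambda P=O(|u|^q).$$
Then
$$\Psi=\lim_{t\to\infty}e^{\Lambda t}P\circ\varphi_t=P+\int_0^\infty e^{\Lambda t}E\circ\varphi_t\,dt$$
converges uniformly in $u$ and $\rho$. The map $\Psi$ is holomorphic, uniformly bounded and continuous in $F$. It satisfies $D\Psi(0)=I$ and $\Psi\circ\varphi_t=e^{-\Lambda t}\Psi$. In particular, it has an inverse on a fixed ball about $0$.

Fix a large $t_*$ and put $v=\Psi(\gamma_\rho(t_*))$. For small $r$, continuity and Assumption 3.1(iii) show that $v$ lies in that ball and that $|v_i|\ge c$ for all $i$. Define $\Phi(u)=\Psi^{-1}(v_1u_1,\dots,v_du_d)$ on the unit polydisc $\mathbb D^d$. Then $\Phi$ is bounded, takes values in $S$, and satisfies
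$$\gamma_\rho(t_*+t)=\Phi(e^{-\lambda_1t},\dots,e^{-\lambda_dt}),\qquad t>0.\tag{6}$$
Moreover, $\Phi(\frac12\mathbb D^d)$ contains a fixed ball about $x_*$.

*Step 2: continuation to late times.* Expand $g\circ\Phi=\sum_\alpha c_\alpha u^\alpha$, where $|c_\alpha|\le1$. By (6),
$$f(t):=g(\gamma_\rho(t_*+t))=\sum_\alpha c_\alpha e^{-\omega_\alpha t}.$$
This function extends holomorphically to the sector $|\arg t|<\pi/(2p)$, where it is bounded by one. Applying (P) to $g\circ\gamma_\rho$, from $[T-1,T]$ to $[T,T+t_*]$, gives $|f|\le e^{-cm}$ on $(0,T]$.

The function $f_1(s)=f(Ts^{1/p})$ is bounded by one on $\operatorname{Re}s>0$ and by $e^{-cm}$ on $(0,1]$. By (P), after decreasing $c$, it is bounded by $e^{-cm}$ on the disc $|s-1|\le\frac12|s+1|$. The three-circles theorem in the variable $(s-1)/(s+1)$ gives, for real $s\ge3$,
$$\log|f_1(s)|\le-cm\log\frac{s+1}{s-1}\le-\frac{cm}{s}.$$
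Therefore
$$|f(t)|\le\exp\big(-cm\min\{1,(T/t)^p\}\big),\qquad t>0.\tag{7}$$

*Step 3: isolating coefficients.* Let $k=\kappa_p(m,T)/\log m$, which tends to infinity with $m$. Put $I_k=\{\alpha:\operatorname{Re}\omega_\alpha\le k\}$, so that $|I_{2k}|\le Ck^d$. Choose $h=c/k$ such that $h|\omega_\alpha|\le1$ on $I_{2k}$, and put $z_\alpha=e^{-h\omega_\alpha}$. The Diophantine condition gives $|z_\alpha-z_{\alpha'}|\ge ck^{-\tau-1}$ for distinct $\alpha,\alpha'\in I_{2k}$.

Fix $\alpha\in I_k$ and define
$$Q(z)=\prod_{\alpha'\in I_{2k}\setminus\{\alpha\}}\frac{z-z_{\alpha'}}{z_\alpha-z_{\alpha'}}=\sum_jq_jz^j.$$
Then $\sum_j|q_j|\le H:=\exp(C_1k^d\log k)$ for a constant $C_1$. Let $t_0=4C_1k^{d-1}\log k$, so that $e^{kt_0}=H^4$. We have
$$\sum_jq_jf(t_0+jh)=c_\alpha e^{-\omega_\alpha t_0}+\sum_{\alpha'\notin I_{2k}}c_{\alpha'}Q(z_{\alpha'})e^{-\omega_{\alpha'}t_0}.$$
Since $|z_{\alpha'}|\le1$ and $t_0\ge4$, the last sum has modulus at most
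$$He^{-2k(t_0-1)}\sum_{\alpha'}e^{-\operatorname{Re}\omega_{\alpha'}}\le CH^{-5}.$$
For large $k$, all the times $t_0+jh$ lie in $[t_0,2t_0]$. Hence
$$|c_\alpha|\le H^5\|f\|_{[t_0,2t_0]}+CH^{-1}.$$
Because $d\ge2$, the choice of $k$ gives
$$k^d\log k\le\frac m{\log m},\qquad k^{d+p(d-1)}(\log k)^{1+p}\le\frac{mT^p}{\log m}.$$
So (7) yields $\|f\|_{[t_0,2t_0]}\le H^{-6}$ for large $m$. Thus $|c_\alpha|\le C/H$ on $I_k$.

*Step 4: conclusion.* Every $\alpha\notin I_k$ has $|\alpha|\ge ck$. Summing the Taylor series gives $|g\circ\Phi|\le Ce^{-ck}$ on $\frac12\mathbb D^d$. The same bound holds for $g$ on a fixed real ball about $x_*$, and (P) transfers it to $K$.

For the reversed field, first use (P) to pass from $[0,1]$ to $[-1,0]$. Then apply the result just proved to $-F$ with $T=1$. ∎

### A.2 Likelihood estimates for multiscale data

**Lemma A.1.** *Under the hypotheses of Theorem 3.4, put $T'=\min\{T,\max(1,m^{1-1/d})\}$. Then*
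$$\mathbb E\,\mathcal E(\hat\rho,\pi_0)+\mathbb E\sup_{t\le T'}|X(t)-\gamma(t)|\le C\varepsilon^{1/6}.$$

**Proof.** Write $F=\bar b_{\pi_0}$, $\tilde b=b-F$, $\eta=\varepsilon^{1/3}$ and $\underline s=\Delta\lfloor s/\Delta\rfloor$. If $n=\infty$, the terms containing $\tilde b$ are absent. By Cauchy's estimates, the derivatives of any fixed order of $b(\cdot,y)$ and $\bar b_\rho$ are uniformly bounded on $\mathbb R^d$. Also $\mathbb E|X(s)-X(s')|\le C\eta$ when $|s-s'|\le\eta$.

We use Khasminskii's block argument. Partition $[0,T]$ into at most $2T/\eta$ intervals $J$ of length at most $\eta$, with left endpoints $s_J$. Put
$$Z_J=\int_J\tilde b\big(X(s_J),Y(ns)\big)\,ds.$$
For $s_J\le s<s'$, conditioning on the past at time $s$ gives
$$\big|\mathbb E\,\tilde b(X(s_J),Y(ns))\cdot\tilde b(X(s_J),Y(ns'))\big|\le C\beta(n(s'-s)).$$
Hence $\mathbb E|Z_J|^2\le C\eta/n\le C\eta^4$, and
$$\sum_J\mathbb E|Z_J|\le CT\eta.\tag{8}$$

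Expanding the inequality $\ell(\hat\rho)\le\ell(\pi_0)+\eta$ gives
$$\mathcal E(\hat\rho,\pi_0)\le\eta+2\sup_g|I_1(g)|+2\sigma\sup_g|I_2(g)|.$$
Here $g$ ranges over the fields $\bar b_\rho-F$, and
$$I_1(g)=\int_0^Tg(X(\underline s))\cdot\big[\tilde b(X(s),Y(ns))+F(X(s))-F(X(\underline s))\big]\,ds,$$
$$I_2(g)=\int_0^Tg(X(\underline s))\cdot dW(s).$$
On each block, replace $X(s)$ and $X(\underline s)$ by $X(s_J)$. The Lipschitz bounds and (8) give $\mathbb E\sup_g|I_1(g)|\le CT\eta$.

For $I_2$, let $G(x)=2^{-d}e^{-|x|_1}$. Then $g=G*\prod_i(1-\partial_i^2)g$, so
$$\sup_g|I_2(g)|\le C\int_{\mathbb R^d}\Big|\int_0^TG(X(\underline s)-u)\,dW(s)\Big|\,du.$$
Split $[0,T]$ at grid points into $O(T)$ intervals of length at most one. On an interval starting at $s_0$,
$$G(X(\underline s)-u)\le G(X(s_0)-u)\,e^{|X(\underline s)-X(s_0)|_1}.$$
The last factor has bounded second moment given the past at $s_0$. By the conditional Itô isometry, the stochastic integral over this interval has conditional mean modulus at most $CG(X(s_0)-u)$. Integrating in $u$ and summing gives $\mathbb E\sup_g|I_2(g)|\le CT$. Therefore $\mathbb E\,\mathcal E(\hat\rho,\pi_0)\le CT\eta\le C\varepsilon^{1/6}$.

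The same block argument on $[0,T']$ gives
$$\mathbb E\sup_{t\le T'}\Big|\int_0^t\tilde b(X(s),Y(ns))\,ds+\sigma W(t)\Big|\le CT'\eta.$$
By Gronwall's inequality, $\mathbb E\sup_{t\le T'}|X-\gamma|\le CT'e^{CT'}\eta$. This is at most $C\varepsilon^{1/6}$, because $T'\le1+m^{1-1/d}$. ∎

**Proof of Theorems 3.3 and 3.4.** By Markov's inequality, with probability at least $1-C\varepsilon^{1/12}$ both random variables in Lemma A.1 are at most $\varepsilon^{1/12}$. We work on this event. Part (i) is immediate.

Let $\rho\in\mathcal C$ and $g=\bar b_\rho-\bar b_{\pi_0}$. Then $\mathcal E(\rho,\pi_0)\le4\varepsilon^{1/12}$, so
$$\int_0^{T'}|g(\gamma(s))|^2ds\le2\mathcal E(\rho,\pi_0)+C\int_0^{T'}|X(\underline s)-\gamma(s)|^2ds\le C\varepsilon^{1/12}.$$
The function $g\circ\gamma$ is bounded and Lipschitz, and $T'\ge1$. The cube of its supremum is therefore at most a constant times this integral. Thus
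$$\|g\circ\gamma\|_{[0,T']}\le C\varepsilon^{1/36}.\tag{9}$$
By (P), $\|g\circ\gamma\|_{[0,T_1]}\le C'\varepsilon^{c'}$. Since $|\dot\gamma_\rho-\dot\gamma|\le C|\gamma_\rho-\gamma|+|g\circ\gamma|$, Gronwall's inequality proves (ii).

For (iii), use (9) and apply Theorem 3.2 to the components of $g/(2B_0)$, with $(m/40,T')$ in place of $(m,T)$. We have $\kappa_p(m/40,T')\ge c\kappa_p(m,T)$, which gives (3). Theorem 3.3 follows because $\hat\rho\in\mathcal C$. Its uniformity and its reversed version come from the corresponding assertions of Theorem 3.2. ∎

### A.3 Generic and Gaussian solvents

**Proof of Proposition 4.1.** Write $\vartheta=(v,Q)$ and $U=N\phi*\mu_\vartheta$. Let $\mathsf m(\vartheta,x)$ and $\mathsf C(\vartheta,x)$ be the mean and covariance of the density proportional to $\phi(x-y)\mu_\vartheta(y)$. Then $\nabla U=U(\mathsf m-x)$, and $\nabla^2U=U(\mathsf C-I)$ at critical points.

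For fixed $x$, these densities form an exponential family with sufficient statistics $y_i$ and $y_iy_j$, $i\le j$. The covariance matrix of these statistics is nonsingular, because a density gives no mass to a quadric. Hence $\vartheta\mapsto(\mathsf m,\mathsf C)$ is a local diffeomorphism. It follows that
$$Z=\{(\vartheta,x):\mathsf m(\vartheta,x)=x\}$$
is a manifold with local coordinates $(\mathsf C,x)$. Its dimension equals that of the parameter $\vartheta$.

The symmetric matrices with non-Diophantine spectrum form a null set. Indeed, they are the image of a null set under the smooth map $(O,\lambda)\mapsto O\operatorname{diag}(\lambda)O^\top$, $O$ orthogonal, between manifolds of equal dimension. The points of $Z$ at which $I-\mathsf C$ has such a spectrum therefore form a null subset of $Z$. Its projection to the $\vartheta$-space is also null. For every other $\vartheta$, all critical points of $U$ have Diophantine Hessian spectrum, and in particular are nondegenerate.

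Fix such a $\vartheta$. Since $U>0$ and $U$ vanishes at infinity, every orbit of $\dot x=\nabla U$ stays in a compact superlevel set. It therefore converges to one of the countably many isolated critical points. A critical point that is not a local maximum has a stable manifold of dimension less than $d$. For a local maximum, the starting points violating (iii) lie in countably many flow images of the null sets $\{\Psi_i=0\}$. Removing all these null sets proves the claim. ∎

For the field (4), use an orthonormal eigenbasis of $\Lambda$. Then
$$\gamma_i(t)=x_{0,i}\,e^{-\lambda_is(t)},\qquad ct\le s(t)\le t.\tag{10}$$
When $\lambda$ is Diophantine, nonresonance makes the linearizing map tangent to the identity unique. The field commutes with each coordinate reflection, so $\Psi$ does too. Thus $\Psi_i(x)=x_i(1+O(|x|))$, and (iii) holds exactly when every $x_{0,i}\ne0$.

### A.4 Minimax lower bounds

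Throughout this subsection we work in the model of Section 4 and the regime (5). We impose Assumption 3.1(i) and the density condition of Theorem 4.2. After a translation, $x_*=0$.

Given $\rho$, let $Y$ start from $\rho$ and jump at rate one to independent samples of $\rho$. This process satisfies Assumption 2.1(ii) with $\beta(s)=e^{-s}$. Let $P^{(n)}_\rho$ be the resulting law of $X$ on $[0,T]$.

**Lemma A.2.** *(i) $\mathrm{KL}(P^{(n)}_\rho\,\|\,P^{(\infty)}_\rho)\le CT/(n\sigma^4)\le C\sigma$, uniformly in $\rho$.*

*(ii) $P^{(\infty)}_{\pi_0}\big(\sup_{t\le T}|X(t)-\gamma(t)|\ge\sigma^{1/2}\big)\to0$ as $\sigma\to0$, uniformly in (5).*

**Proof.** (i) Condition on the jump times. On a holding interval, given the earlier path, the law of $X$ is the $\rho$-mixture of the diffusions with frozen drifts $b(\cdot,y)$. Let $L_y$ be their Girsanov density processes relative to the averaged diffusion. Write $\bar{\mathbb E}$ and $\bar W$ for the expectation and Brownian motion of that diffusion. With $u=4B_0^2/\sigma^2$, we have $\bar{\mathbb E}(L_y(t)-1)^2\le e^{ut}-1$.

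Since $b-\bar b_\rho$ has $\rho$-mean zero, $L=\int L_y\,\rho(dy)$ satisfies
$$dL=\sigma^{-1}\Big[\int(L_y-1)\big(b(X,y)-\bar b_\rho(X)\big)\,\rho(dy)\Big]\cdot d\bar W.$$
Hence $\bar{\mathbb E}L(s)^2\le e^{us}-us\le e^{u^2s^2}$. An interval of length $s$ therefore contributes at most $\log\bar{\mathbb E}L(s)^2\le u^2s^2$ to the relative entropy.

The sum of the squared interval lengths is twice the integral over $[0,T]$ of the time since the current interval began. Its mean is at most $2T/n$. The chain rule and convexity of relative entropy prove (i).

(ii) Let $\varphi_t$ be the flow of $\bar b_{\pi_0}$. Choose a ball $B$ about $0$ and a time $t_1$ such that $\varphi_{t_1}$ is $\frac12$-Lipschitz on $B$ and $\gamma(t)\in\frac12B$ for $t\ge t_1$. With probability tending to one, $\sigma W$ oscillates by at most $\sigma^{3/4}$ on each interval $[jt_1,(j+1)t_1]$ with $jt_1\le T$. On that event, Gronwall's inequality gives
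$$|X(jt_1+s)-\varphi_s(X(jt_1))|\le C\sigma^{3/4},\qquad0\le s\le t_1.$$
By induction, the errors $e_j=|X(jt_1)-\gamma(jt_1)|$ satisfy $e_{j+1}\le e_j/2+C\sigma^{3/4}$, with $e_0=0$. Thus $\sup_{t\le T}|X-\gamma|\le C\sigma^{3/4}$. ∎

The next lemma turns a polynomial that is small on the orbit into a competing solvent law. For $h=\sum_\alpha h_\alpha x^\alpha$, put $\|h\|_{(R)}=\sum_\alpha|h_\alpha|R^{|\alpha|}$. This norm is submultiplicative.

**Lemma A.3.** *There are constants $C_0,c,C>0$ such that the following holds for small $\sigma$. Let $h$ be a real polynomial of degree at most $D$, where $D\ge1$, such that*
$$h(0)=0,\qquad\|h\|_{(C_0D^2)}\le1,\qquad\|h\circ\gamma\|_{[0,T]}\le e^{-m}.$$
*Then $\mathcal R\ge c\,(D^{-1}\max_\alpha|h_\alpha|)^C$, even under continuous observation.*

**Proof.** *Construction.* Choose a nonzero $\chi\ge0$, supported in a ball on which the density of $\mu_{\pi_0}$ is bounded below, such that
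$$\|\partial^\alpha\chi\|_\infty\le C^{|\alpha|+1}|\alpha|^{2|\alpha|}.$$
A product of rescaled copies of the bump $e^{-1/(1-t^2)}\mathbf 1_{|t|<1}$ has this property. For a polynomial $H$, set $w_H(y)=e^{|y|^2/2}H(-\partial)\chi(y)$. Integration by parts gives
$$\phi*w_H=H\psi,\qquad\psi(x)=\phi(x)\int e^{x\cdot y}\chi(y)\,dy>0.$$

Fix an integer $q>A+3$, and take
$$H(x)=\delta D^{-2}(\xi\cdot x)\,h(x)^q.$$
The integral of $w_H$ is linear in $\xi$. Since $d\ge2$, it vanishes for some unit vector $\xi$. If $C_0$ is large, then
$$\|w_H\|_\infty\le C\|H\|_{(C_0D^2)}\le C\delta.$$
For a small constant $\delta>0$, it follows that $\mu_1=\mu_{\pi_0}+w_H$ is a probability density. Let $\pi_1=\mu_1^{\otimes N}$. Then
$$g:=\bar b_{\pi_1}-\bar b_{\pi_0}=N\nabla(H\psi).$$
After decreasing $\delta$, we have $\|g\|_S\le C\delta\le\min(r,1)$. Also $H$ vanishes to order at least $q+1$ at $0$. Hence $\pi_1\in\mathcal N_r$.

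*Indistinguishability.* If $C_0$ is large, $h$ and $\nabla h$ are uniformly bounded on the unit neighborhood of the forward orbit. Recall that $e^{-m}\le3\sigma$. For $t\le T$ and $|x-\gamma(t)|\le\sigma^{1/2}$, we get $|h(x)|\le C\sigma^{1/2}$, and so $|g(x)|\le C\sigma^{(q-1)/2}$.

Stop the path when $|X-\gamma|$ reaches $\sigma^{1/2}$. By Girsanov's theorem, the relative entropy between the two stopped averaged laws is at most $CT\sigma^{q-3}$, which tends to zero. Pinsker's inequality and Lemma A.2(ii) give $\|P^{(\infty)}_{\pi_0}-P^{(\infty)}_{\pi_1}\|_{\rm TV}\to0$. By Lemma A.2(i), the same holds for the finite $n$ in (5). These bounds are uniform in $h$. Le Cam's two-point argument [15] now gives
$$\mathcal R\ge\tfrac12\|g\|_K\big(1-\|P^{(n)}_{\pi_0}-P^{(n)}_{\pi_1}\|_{\rm TV}\big)\ge\tfrac14\|g\|_K.$$

*Separation.* By (P), $|g|\le C\|g\|_K^\theta$ on the real unit ball. Since $H(0)=0$ and $\psi\ge c$ on that ball, the same bound holds for $|H|$. Hence $|h|^q\le CD^2\|g\|_K^\theta$ on the real ball of radius $1/4$ about $\xi/2$.

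We may assume $C_0\ge2\sqrt d$, so that $|h|\le1$ on the complex ball of radius $2\sqrt d$. Apply (P) there. By rotation invariance, its exponent does not depend on $\xi$. Cauchy's estimate then gives
$$\max_\alpha|h_\alpha|\le\|h\|_{\mathbb D^d}\le\big(CD^2\|g\|_K^\theta\big)^{\theta'}$$
for a fixed $\theta'>0$. Rearranging proves the lemma. ∎

Counting parameters yields only the exponent $1/d$. To reach $1/(2d-1)$, we cancel terms of low degree with a long tail whose coefficients are exponentially small. The tool is a divided difference at nearly quadratically spaced nodes, with the lowest nodes pushed together. Exponential sums with bounded coefficients and separated frequencies are studied in [12]. Here we use the growing density of the numbers $\sum_i\alpha_i\lambda_i$, $\alpha\in\mathbb N_0^d$, which we call *frequencies*.

**Lemma A.4.** *Let $\lambda\in(0,\infty)^d$ be Diophantine. There are $C_2,c_2>0$ with the following property. Let $M$ be a large integer, let $1\le L\le c_2M^{1-1/d}$, and put $k=C_2(ML)^{1/(2d-1)}$. Then there are distinct frequencies $\omega_0,\dots,\omega_M\in(0,2M]$ and real numbers $a_0,\dots,a_M$ such that*
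$$a_0=1,\qquad\omega_0\le k,\qquad|a_j|\le e^{-L\omega_j/4}\ \text{ whenever }\omega_j>k,$$
*and*
$$\Big|\sum_{j=0}^Ma_je^{-\omega_js}\Big|\le e^{-M/2},\qquad0\le s\le L.$$

**Proof.** *Choice of nodes.* Put
$$\nu_j=k+\frac{j^2}{ML},\qquad J=\big\lceil10\sqrt{MLk}\big\rceil,\qquad B=\frac{ML}J.$$
With $\delta=C_2^{-(d-1/2)}$, we have $\sqrt{MLk}=\delta k^d$. Therefore, for large $M$,
$$J\le11\delta k^d,\qquad1\le B\le\delta k^{d-1}\le J/k.$$
The points $\nu_j$ with $j\ge J$ are at least $101k$ and are spaced by at least $1/B$.

Every half-open interval of length $\lambda_1$ in $[k/2,\infty)$ contains at least $ck^{d-1}$ distinct frequencies, where $c$ depends only on $\lambda$. To see this, choose $\alpha_2,\dots,\alpha_d$ with $\sum_{i\ge2}\alpha_i\lambda_i\le k/2$, and then adjust $\alpha_1$.

Fix $C_2$ so large that $\delta$ is sufficiently small in terms of $\lambda$. Then fix $c_2$ so that $kL\le M/200$, which ensures $J\le M$. We can now choose distinct frequencies such that
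$$\omega_0\in[k-\lambda_1,k),\qquad\omega_1,\dots,\omega_{J-1}\in(0,k),\qquad|\omega_j-\nu_j|\le\lambda_1\quad(J\le j\le M).$$
For the last choice, partition the line into intervals of length $\lambda_1$. Each contains at most $1+\lambda_1B$ of the relevant $\nu_j$, and those that contain any have more frequencies than that. All the chosen frequencies are at most $2M$.

Define
$$d_j=\prod_{i\ne j}(\omega_j-\omega_i)^{-1},\qquad\tilde d_j=\prod_{i\ne j}|\nu_j-\nu_i|^{-1}.$$
Direct calculation gives $\tilde d_0=(ML)^M/M!^2$ and, for $j\ge1$,
$$\frac{\tilde d_j}{\tilde d_0}=\frac{2\,M!^2}{(M-j)!\,(M+j)!}\le2e^{-j^2/(2M)}=2e^{-L(\nu_j-k)/2}.\tag{11}$$

*The weight $d_0$ is large.* For $1\le i<J$ we have $|\omega_i-\omega_0|\le k$. Hence
$$\prod_{i=1}^{J-1}\frac{\nu_i-\nu_0}{|\omega_i-\omega_0|}\ge\frac{(J-1)!^2}{(MLk)^{J-1}}\ge\Big(\frac{81}{e^2}\Big)^{J-1}\ge e^{2(J-1)}.$$
For the remaining indices,
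$$\prod_{i=J}^M\frac{|\omega_i-\omega_0|}{\nu_i-\nu_0}\le\prod_{i\ge J}\Big(1+\frac{2\lambda_1ML}{i^2}\Big)\le e^{CB}.$$
Since $B\le J/k$, for large $M$ we obtain
$$|d_0|\ge e^J\tilde d_0.\tag{12}$$

*The tail weights stay small.* Fix $j\ge J$. We bound the product of the ratios $|\nu_j-\nu_i|/|\omega_j-\omega_i|$ in three groups.

- If $i<J$, then $\omega_j-\omega_i\ge\nu_j-k-\lambda_1\ge(1-C/k)(\nu_j-\nu_i)$. These indices contribute at most $e^{CJ/k}$.
- At most $CB$ indices $i\ge J$, $i\ne j$, satisfy $|\nu_j-\nu_i|\le4\lambda_1$. For these, the Diophantine condition gives $|\omega_j-\omega_i|\ge cM^{-\tau}$. They contribute at most $e^{CB\log M}$.
- For each other $i\ge J$, the ratio is at most $(1-2\lambda_1/|\nu_j-\nu_i|)^{-1}\le\exp(4\lambda_1B/|i-j|)$. These contribute at most $e^{CB\log M}$.

Since $k\ge M^{1/(2d-1)}$, we obtain for large $M$
$$|d_j|\le\tilde d_j\exp\big(CJ(\log M)/k\big)\le\tfrac12e^J\tilde d_j.$$
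Set $a_j=d_j/d_0$. For $j\ge J$ we have $\nu_j-k\ge\omega_j/2$, so (11) and (12) give $|a_j|\le e^{-L\omega_j/4}$.

*Smallness.* The sum $\sum_jd_je^{-\omega_js}$ is the $M$-th divided difference of $\omega\mapsto e^{-\omega s}$ at positive nodes. Its modulus is at most $s^M/M!$. For $0\le s\le L$, (12) therefore gives
$$\Big|\sum_ja_je^{-\omega_js}\Big|\le\frac{L^M}{M!\,\tilde d_0}=\frac{M!}{M^M}\le e^{-M/2}.\qquad∎$$

**Proof of Theorem 4.2.** *Upper bounds.* Apply Theorem 3.3 to the longest initial segment of the data of duration at most $\varepsilon^{-1/6}$. This does not change $\kappa$. The loss is bounded by $2B_0$, and the exceptional probability $Ce^{-m/12}$ is negligible compared with the bound in (3).

*Lower bound in (a).* The orbit $\gamma$ is holomorphic and bounded in a fixed complex neighborhood of $[0,t_*+1]$. By (6), it is also holomorphic and bounded on the half-plane $\operatorname{Re}t>t_*$. For any fixed $C_3$, we can therefore cover $[0,C_3m]$ by $O(\log m)$ intervals $[s_i-r_i/e,\,s_i+r_i/e]$ such that $\gamma$ is holomorphic and uniformly bounded on the discs $|t-s_i|<r_i$.

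Require that $h(0)=0$ and that $h\circ\gamma$ vanish to order $\lceil m\rceil$ at each $s_i$. These are $O(m\log m)$ real linear conditions. They have a nonzero polynomial solution of degree at most $D=\lceil C(m\log m)^{1/d}\rceil$. Normalize it so that $\|h\|_{(C_0D^2)}=1$.

For large $m$, we have $|h\circ\gamma|\le1$ on the discs. The Schwarz lemma gives $|h\circ\gamma|\le e^{-m}$ on $[0,C_3m]$. For later times, $|h(\gamma(t))|\le C|\gamma(t)|\le e^{-m}$ if $C_3$ is large enough. The normalization also gives
$$\max_\alpha|h_\alpha|\ge(D+1)^{-d}(C_0D^2)^{-D}.$$
Lemma A.3 yields $\mathcal R\ge\exp(-CD\log D)\ge\exp(-Cm^{1/d}\log^2m)$.

*Lower bound in (b).* If $T\ge c_3m^{1-1/d}$ for a small constant $c_3$, then $\kappa\ge cm^{1/d}$ and (a) suffices. Assume that $T$ is smaller, and use the coordinates of (10).

Put $M=\lceil2m\rceil$, $D=\lceil2M/\min_i\lambda_i\rceil$ and $R=C_0D^2$. There is a constant $C_4$ such that
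$$|x_0^{-\alpha}|\,R^{|\alpha|}\le m^{C_4\sum_i\alpha_i\lambda_i}\qquad\text{for all }\alpha\in\mathbb N_0^d.$$
Apply Lemma A.4 with $L=\max\{T,4C_4\log m\}$, which is allowed when $c_3$ is small. Let $\alpha^{(j)}$ be the multi-index of $\omega_j$, and put $a_*=\max\{|a_j|:\omega_j\le k\}\ge1$. Define
$$h(x)=\frac1{(M+1)\,a_*\,m^{C_4k}}\sum_{j=0}^Ma_j\,x_0^{-\alpha^{(j)}}x^{\alpha^{(j)}}.$$
This polynomial has degree at most $D$ and vanishes at $0$.

In the sum, a term with $\omega_j\le k$ has $\|\cdot\|_{(R)}$-norm at most $a_*m^{C_4k}$. A term with $\omega_j>k$ has norm at most $e^{-L\omega_j/4}m^{C_4\omega_j}\le1$. Hence $\|h\|_{(R)}\le1$. By (10) and $s(t)\le T\le L$, we have $|h\circ\gamma|\le e^{-m}$ on $[0,T]$. Finally, the index attaining $a_*$ has $|\alpha^{(j)}|\le Ck$, so $\max_\alpha|h_\alpha|\ge m^{-Ck}$.

Lemma A.3 gives $\mathcal R\ge\exp(-Ck\log m)$. Since $k\le C(mT\log m)^{1/(2d-1)}\le C\kappa\log m$, this proves (b).

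*Part (c).* Take a nonzero real polynomial that vanishes on the orbit. By continuity it vanishes at $x_*=0$. A fixed small multiple of it satisfies the hypotheses of Lemma A.3 for every $m$ and $T$. Hence $\mathcal R\ge c$. ∎
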